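\documentclass{article}

\title{Sharp Completeness for the Budget-Constrained\\ Functional Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Tao added budgets to Armstrong's axioms of functional dependency and proved the resulting system complete by means of infinite models. This article determines exactly how large the models have to be. For formulas over $n\ge 1$ attributes, the system is complete with respect to the models that have a prescribed set of attributes and at most $m$ rows if and only if that set has at least $3^n-2^n$ elements and $m\ge 2^n$. A single table of this size refutes every unprovable formula, with only the costs of its columns varying.

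When budgets are integers between $0$ and $R\ge 1$, the number of attributes needed is $\min\{R^2,2^n\}$, up to factors polynomial in $n$ and $\log R$. For each fixed finite set of attributes, one additional axiom schema gives a complete system. Provability of formulas with rational budgets in the original system is $\Pi^p_2$-complete.
\end{abstract}

\section{Introduction}

A set of attributes $B$ depends functionally on a set of attributes $A$ if any two rows of a table that agree on $A$ also agree on $B$. Armstrong~\cite{a74} showed that three principles, now called Reflexivity, Augmentation, and Transitivity, account for all general laws of this relation. Finite tables suffice for his completeness theorem, and their size is a classical subject. In the worst case, the number of rows needed to represent a system of dependencies between $n$ attributes is within a polynomial factor of $\binom{n}{\lfloor n/2\rfloor}$, see \cite{bdfs84,dg83}.

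Functional dependency has several quantitative versions. B\v{e}lohl\'avek and Vychodil~\cite{bv06} replaced equality of values with similarity. V\"a\"an\"anen~\cite{v17} allowed a fraction of the rows to be exceptions; Fr\"ohlich, H\"aggblom, Hirvonen, and Hirvonen~\cite{fhhh26} recently showed that his rules are incomplete in general. The present article concerns the {\em budget-constrained} dependency of Naumov and Tao~\cite{nt15}, see also the later version~\cite{nt17}. Each attribute has a cost, and $A\rhd_p B$ says that $A$ determines $B$ once some further attributes of total cost at most $p$ are purchased. Their system consists of propositional logic and the following axioms:
\begin{enumerate}
\item {\em Reflexivity}: $A\rhd_p B$, if $B\subseteq A$,
\item {\em Augmentation}: $A\rhd_p B \to A,C\rhd_p B,C$,
\item {\em Transitivity}: $A\rhd_p B \to (B\rhd_q C \to A\rhd_{p+q} C)$.
\end{enumerate}

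The main theorem of \cite{nt15} is that every unprovable formula has a counterexample. The counterexamples built there have infinitely many attributes and, in general, infinitely many rows. The models called ``finite'' in \cite{nt15} are those with finite costs, and no bound on their size is given.

The main result of this article, Theorem~\ref{main}, replaces that theorem with a necessary and sufficient condition. {\em Let $V\subseteq\A$, where $V$ has $n\ge 1$ elements. The three axioms are complete for formulas over $V$ with respect to the models with attribute set $\A$ and at most $m$ rows if and only if}
$$
|\A|\ge 3^n-2^n\qquad\mbox{\em and}\qquad m\ge 2^n.
$$
Both bounds are attained at once, by a table that does not depend on the formula.

Table~\ref{two} shows this table for $n=2$. To see how it is used, consider the formula
$$
a\rhd_1 b \wedge b\rhd_5 a\to (\varnothing\rhd_5 a \vee \varnothing\rhd_1 b \vee b\rhd_4 a),
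$$
which is refuted in \cite{nt15} with an infinite supply of one-time encryption pads. Let $f$ cost \$1, let $g$ cost \$5, and let the other columns cost \$100 each. Columns $a,f$ identify the row, and so do columns $b,g$. Hence, both assumptions are true. The first and the last rows agree on $f,g$ and differ on both $a$ and $b$, so $\varnothing\rhd_5 a$ and $\varnothing\rhd_1 b$ are false. The first and the third rows agree on $b,f$ and differ on $a$, so $b\rhd_4 a$ is false too.

\begin{table}[ht]
\begin{center}
\begin{tabular}{ccccc}
$a$ & $b$ & $f$ & $g$ & $h$\\ \hline
0 & 0 & 0 & 0 & 0\\
0 & 1 & 1 & 0 & 1\\
2 & 0 & 0 & 2 & 2\\
3 & 3 & 0 & 0 & 3
\end{tabular}
\caption{With suitable costs, this table refutes any unprovable formula over $\{a,b\}$.}\label{two}
\end{center}
\end{table}

Columns that are not mentioned in the formula cannot be avoided. Consider
\begin{equation}\label{small example}
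a\rhd_1 b\to (a\rhd_0 b\vee\varnothing\rhd_1 b).
\end{equation}
This formula is false under the costs above, so it is unprovable. Yet it is true whenever $a$ and $b$ are the only attributes: either the purchase includes $b$, or it adds nothing to $a$. Theorem~3 of \cite{nt15} is worded with a fixed attribute set, while its proof enlarges that set. Formula~(\ref{small example}) shows that the theorem must be read as allowing the enlargement, and Theorem~\ref{main} says precisely how much enlargement is needed.

Three further results complement the main one. First, the formula that forces $3^n-2^n$ attributes has very large budgets, and large budgets are essential. If budgets are integers between $0$ and $R\ge 1$, then $O(n^2R^2)$ attributes suffice, and $\Omega(R^2)$ are necessary as long as $R^2\le\binom{n}{\lfloor n/2\rfloor}$ (Theorem~\ref{bounded}). Second, for a finite attribute set that may not be enlarged, one extra axiom schema captures all the missing laws (Theorem~\ref{fixed}). Third, provability of formulas with rational budgets in the original system is $\Pi^p_2$-complete (Theorem~\ref{complexity}).

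The proofs build on earlier ideas. Turning the edges of a directed hypergraph into attributes, and working with the edges that cross a cut, are both taken from \cite{nt15}. The table associated with a family of sets is a standard form of Armstrong's construction, see \cite{a74,bdfs84}. The bounds for small budgets use a random family of almost disjoint sets, as in the theory of cover-free families~\cite{eff85}, and a well-known rank estimate, see~\cite{al09}. The extra schema is modeled on the cancellation conditions of Kraft, Pratt, and Seidenberg~\cite{kps59} and Scott~\cite{s64}.

Costs of information also appear in other settings. Deep and Koutris~\cite{dk17} studied arbitrage-free prices of database queries, which obey monotonicity and subadditivity conditions similar to those of Section~\ref{tariff section}. Modal logics with budgets were proposed by Cao and Naumov~\cite{cn17} and by Majer, Manoorkar, Poiger, and Sedl\'ar~\cite{mmps26}. We are not aware of earlier bounds on the size of models for the budget-constrained dependency.

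The article proceeds as follows. Sections~\ref{syntax section} and~\ref{axioms section} recall the semantics and the logical system. Section~\ref{tariff section} introduces an auxiliary numerical semantics. Section~\ref{main section} proves the main theorem. Section~\ref{bounded section} treats bounded budgets, Section~\ref{fixed section} fixed attribute sets, and Section~\ref{complexity section} complexity. Section~\ref{conclusion section} concludes.

\section{Syntax and Semantics}\label{syntax section}

The first three definitions follow \cite{nt15}. A comma between two sets stands for their union.

\begin{definition}
For a set $V$, the language $\Phi(V)$ consists of the Boolean combinations of atoms $A\rhd_p B$, where $A,B\subseteq V$ are finite and the ``budget'' $p$ is a non-negative real number.
\end{definition}

\begin{definition}
An informational model, or simply a model, is a tuple $\langle\A,\{D_a\}_{a\in\A},\|\cdot\|,\mathcal{L}\rangle$, where
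\begin{enumerate}
\item $\A$ is a set of attributes and $D_a$ is the domain of attribute $a$,
\item $\|a\|\in[0,+\infty]$ is the cost of attribute $a$,
\item $\mathcal{L}\subseteq\prod_{a\in\A}D_a$ is a set of ``rows''.
\end{enumerate}
\end{definition}

A model without its cost function is a {\em table}. For a finite set $C\subseteq\A$, let $\|C\|=\sum_{c\in C}\|c\|$. We say that $Y$ {\em determines} $Y'$ if any two rows that agree on $Y$ agree on $Y'$.

\begin{definition}
For a model $I$, let $I\vDash A\rhd_p B$ if there is a finite set $C\subseteq\A$, called a witness, such that $\|C\|\le p$ and $A\cup C$ determines $B$. Boolean connectives have their usual meaning.
\end{definition}

All tables constructed in this article come from families of sets in the following way.

\begin{definition}
Let $\Ss$ be a family of subsets of $\A$ such that $\A\in\Ss$, and let $*$ be a new symbol. Table $Tab(\Ss)$ has a row $\ell_Z$ for each $Z\in\Ss$. The value of attribute $a$ in this row is $*$ if $a\in Z$, and is the set $Z$ itself otherwise.
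\end{definition}

\begin{lemma}\label{table lemma}
In $Tab(\Ss)$, set $Y$ determines set $Y'$ if and only if each $Z\in\Ss$ that includes $Y$ also includes $Y'$.
\end{lemma}
\begin{proof}
Distinct rows $\ell_Z$ and $\ell_{Z'}$ agree exactly on $Z\cap Z'$. This gives the ``if'' part. If $Y\subseteq Z$ and $Y'\nsubseteq Z$, then rows $\ell_Z$ and $\ell_\A$ agree on $Y$ but not on $Y'$.
\end{proof}

\section{Axioms}\label{axioms section}

We write $\vdash\phi$ if $\phi$ follows by Modus Ponens from propositional tautologies and the three axioms listed in the introduction. For $\phi\in\Phi(V)$, it does not matter whether derivations may use attributes outside $V$, because intersecting all sets with $V$ turns axioms into axioms.

Reflexivity gives $B\rhd_{q-p}B$ for $p\le q$. Thus, Transitivity yields the Monotonicity principle $\vdash A\rhd_p B\to A\rhd_q B$, as observed in \cite[Proposition 2]{nt15}. We also use soundness \cite[Theorem 1]{nt15}: {\em if $\phi\in\Phi(\A)$ and $\vdash\phi$, then $\phi$ is true in each model with attribute set $\A$.}

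\begin{definition}
The system is complete for a set of formulas with respect to a class of models if each formula in the set that is true in all models of the class is provable.
\end{definition}

\section{Auxiliary Tariff Semantics}\label{tariff section}

In this section we describe counterexamples numerically, by the price of learning one set from another. From here through Section~\ref{bounded section}, $V$ is a set of $n\ge 1$ attributes.

\subsection{Tariff Terminology}

\begin{definition}
A tariff is a function $d:2^V\times 2^V\to[0,+\infty)$ such that
\begin{enumerate}
\item[(T1)] $d(A,B)=0$ if $B\subseteq A$,
\item[(T2)] $d(A\cup C,B\cup C)\le d(A,B)$,
\item[(T3)] $d(A,C)\le d(A,B)+d(B,C)$.
\end{enumerate}
Let $d\Vdash A\rhd_p B$ if $d(A,B)\le p$. Boolean connectives have their usual meaning.
\end{definition}

By (T1) and (T3),
\begin{equation}\label{mono}
d(A,B')\le d(A,B)\quad\mbox{whenever } B'\subseteq B.
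\end{equation}

\begin{definition}
An edge is a pair $e=(A,B)$ of disjoint subsets of $V$ with $B\ne\varnothing$. We write $in(e)=A$ and $out(e)=B$, and call $B$ the head of $e$. Edge $e$ crosses a set $S\subseteq V$ if $in(e)\subseteq S$ and $out(e)\nsubseteq S$.
\end{definition}

Let $E$ be the set of all edges. Its size is
$$
K=3^n-2^n.
$$
For $e=(A,B)$ we write $d(e)=d(A,B)$, and for $F\subseteq E$ we write $d(F)=\sum_{e\in F}d(e)$.

\begin{lemma}\label{chain lemma}
For each tariff $d$, each $A\subseteq V$, and each $F\subseteq E$, there are sets $S\subseteq V$ and $F'\subseteq F$ such that
\begin{enumerate}
\item $A\subseteq S$ and no edge in $F$ crosses $S$,
\item $F'$ consists of at most $n$ edges, whose heads are pairwise different,
\item $d(A,B)\le d(F')$ for each $B\subseteq S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_0=A$. As long as some edge in $F$ crosses $S_{i-1}$, choose such an edge $e_i$ and let $S_i=S_{i-1}\cup out(e_i)$. The sets strictly increase, so the process stops after $k\le n$ steps. Let $S=S_k$ and $F'=\{e_1,\dots,e_k\}$. The heads are different because $S_{i-1}$ includes all earlier heads but not $out(e_i)$. Condition (T2) with $C=S_{i-1}$ gives $d(S_{i-1},S_i)\le d(e_i)$. Hence, $d(A,S)\le d(F')$ by (T1) and (T3). Item 3 now follows from (\ref{mono}).
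\end{proof}

The next lemma supplies tariffs for the lower bounds.

\begin{lemma}\label{flat lemma}
Let $h>0$. Suppose that $x:E\to[h,2h]$ satisfies $x(A',B')\le x(A,B)$ whenever $A\subseteq A'$ and $B'\subseteq B$. Let $d(A,B)=0$ if $B\subseteq A$, and $d(A,B)=x(A,B\setminus A)$ otherwise. Then $d$ is a tariff.
\end{lemma}
\begin{proof}
Condition (T1) holds by definition. Function $d$ is non-increasing in the first argument and non-decreasing in the second. Thus, $d(A\cup C,B\cup C)=d(A\cup C,B)\le d(A,B)$, which is (T2). The same monotonicity gives (T3) when $B\subseteq A$ or $C\subseteq B$. In the remaining case, the right side of (T3) is at least $2h$ and the left side is at most $2h$.
\end{proof}

\subsection{Tariff Completeness}

For an integer $R\ge 1$, let $\Phi_R(V)$ be the set of formulas in $\Phi(V)$ whose budgets all belong to $\{0,1,\dots,R\}$.

\begin{theorem}\label{tariff completeness}
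A formula $\phi\in\Phi(V)$ is provable if and only if $d\Vdash\phi$ for each tariff $d$. An unprovable formula in $\Phi_R(V)$ is false under some tariff with values in $\{0,1,\dots,R+1\}$.
\end{theorem}
\begin{proof}
Conditions (T1)--(T3) make the three axioms true, so provable formulas hold under all tariffs.

Suppose that $\nvdash\phi$, and let $X\subseteq\Phi(V)$ be a maximal consistent set containing $\neg\phi$. Choose $r$ greater than all budgets in $\phi$, taking $r=R+1$ for the second claim. Let $P$ be the set of numbers smaller than $r$ that are finite sums of budgets in $\phi$. Repetitions and the empty sum are allowed. Set $P$ is finite. Define
$$
d(A,B)=\min\big(\{p\in P\mid A\rhd_p B\in X\}\cup\{r\}\big).
$$
Condition (T1) follows from Reflexivity. Conditions (T2) and (T3) are trivial if their right sides are at least $r$. Otherwise they follow from Augmentation and Transitivity, since a sum of two elements of $P$ that is smaller than $r$ belongs to $P$.

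Consider an atom $A\rhd_p B$ of $\phi$. If it belongs to $X$, then $d(A,B)\le p$ because $p\in P$. If $d(A,B)\le p$, then $d(A,B)<r$, and the atom belongs to $X$ by Monotonicity. So $d$ and $X$ agree on the atoms of $\phi$. Therefore, $d\nVdash\phi$.
\end{proof}

\section{Sharp completeness theorem for the informational semantics}\label{main section}

We first realize all tariffs on a single table. Then we show that neither of its dimensions can be reduced.

\subsection{The Universal Table}

The attributes of the table are the edges. We identify each $a\in V$ with the edge $(\varnothing,\{a\})$, so that $V\subseteq E$. For $S\subseteq V$, let $\widehat{S}$ be the set of edges that do not cross $S$. Since $(\varnothing,\{a\})$ crosses $S$ exactly when $a\notin S$, we have $\widehat{S}\cap V=S$. Also, $\widehat{V}=E$.

\begin{definition}
The universal table is $U_n=Tab(\{\widehat{S}\mid S\subseteq V\})$. For a tariff $d$, model $I_d$ is table $U_n$ with costs $\|e\|=d(e)$.
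\end{definition}

Table $U_n$ has $2^n$ rows and $3^n-2^n$ attributes. Up to renaming of values, Table~\ref{two} is $U_2$, with $f=(\{a\},\{b\})$, $g=(\{b\},\{a\})$, and $h=(\varnothing,\{a,b\})$.

\begin{lemma}\label{universal lemma}
$I_d\vDash\phi$ if and only if $d\Vdash\phi$, for each $\phi\in\Phi(V)$.
\end{lemma}
\begin{proof}
It suffices to consider an atom $A\rhd_p B$.

\noindent$(\Leftarrow)$. Let $d(A,B)\le p$. If $B\subseteq A$, then the empty set is a witness. Otherwise, let $e=(A,B\setminus A)$. By (\ref{mono}), $\|e\|\le p$. If $A\cup\{e\}\subseteq\widehat{S}$, then $A\subseteq S$ and $e$ does not cross $S$. Hence, $B\subseteq S\subseteq\widehat{S}$. By Lemma~\ref{table lemma}, set $\{e\}$ is a witness.

\noindent$(\Rightarrow)$. Let $F\subseteq E$ be a witness, and take $S$ and $F'$ from Lemma~\ref{chain lemma}. Then $A\cup F\subseteq\widehat{S}$. By Lemma~\ref{table lemma}, $B\subseteq\widehat{S}\cap V=S$. Therefore, $d(A,B)\le d(F')\le\|F\|\le p$.
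\end{proof}

\subsection{The Number of Rows}

The next formula uses budgets that double at each step. All earlier purchases together are then too cheap to replace the next one, so each purchase has to separate a new pair of rows.

\begin{lemma}\label{rows lemma}
There is $\rho\in\Phi(V)$ such that $\nvdash\neg\rho$ and each model of $\rho$ has at least $2^n$ rows.
\end{lemma}
\begin{proof}
List the proper subsets of $V$ as $S_1,\dots,S_M$ in non-increasing order of size, where $M=2^n-1$. Let $p_i=2^{i-1}$ and
$$
\rho=\bigwedge_{i=1}^{M}\big(S_i\rhd_{p_i}V\wedge\neg(S_i\rhd_{p_i-1}V)\big).
$$
Define $d(A,B)=\max\{p_i\mid A\subseteq S_i,\ B\nsubseteq S_i\}$, where $\max\varnothing=0$. Conditions (T1) and (T2) are immediate. Condition (T3) holds because, if $A\subseteq S_i$ and $C\nsubseteq S_i$, then $p_i\le d(A,B)$ when $B\nsubseteq S_i$, and $p_i\le d(B,C)$ when $B\subseteq S_i$. Proper supersets of $S_i$ on the list precede $S_i$, so $d(S_i,V)=p_i$. Thus, $d\Vdash\rho$, and $\nvdash\neg\rho$ by Theorem~\ref{tariff completeness}.

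Consider any model of $\rho$. Let $C_i$ be a witness for $S_i\rhd_{p_i}V$, and let $Y_i=C_1\cup\dots\cup C_i$, with $Y_0=\varnothing$. Then
$$
\|Y_{i-1}\|\le p_1+\dots+p_{i-1}=p_i-1.
$$
Since $S_i\rhd_{p_i-1}V$ is false, there are two rows that agree on $S_i\cup Y_{i-1}$ but not on $V$. They cannot agree on $C_i$, because $S_i\cup C_i$ determines $V$. Hence, the partition of the rows by their values on $Y_i$ strictly refines the partition by their values on $Y_{i-1}$. A chain of $M$ strict refinements requires at least $M+1=2^n$ rows.
\end{proof}

\subsection{The Number of Attributes}

With fewer than $K$ attributes, the costs of any $K$ purchases satisfy a linear equation with bounded integer coefficients. We prescribe $K$ costs that are far from satisfying any such equation. Let $J=K\cdot K!$ and $L=2J+1$.

\begin{lemma}\label{columns lemma}
There is $\sigma\in\Phi(V)$, with integer budgets not exceeding $2L^{K+1}$, such that $\nvdash\neg\sigma$ and each model of $\sigma$ has at least $K$ attributes.
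\end{lemma}
\begin{proof}
List the edges as $(A_1,B_1),\dots,(A_K,B_K)$ in non-decreasing order of $|B_j|-|A_j|$. Let $x_j=L^{K+1}+L^j$ and
$$
\sigma=\bigwedge_{j=1}^{K}\big(A_j\rhd_{x_j}B_j\wedge\neg(A_j\rhd_{x_j-1}B_j)\big).
$$
If $i\ne j$, $A_j\subseteq A_i$, and $B_i\subseteq B_j$, then $|B_i|-|A_i|<|B_j|-|A_j|$, so $x_i<x_j$. Thus, Lemma~\ref{flat lemma} with $h=L^{K+1}$ gives a tariff that satisfies $\sigma$. Hence, $\nvdash\neg\sigma$.

Suppose that a model of $\sigma$ has fewer than $K$ attributes. Let $C_j$ be a witness for $A_j\rhd_{x_j}B_j$. Then
\begin{equation}\label{pinned}
x_j-1<\|C_j\|\le x_j.
\end{equation}
The characteristic vectors $\mathbf{1}_{C_1},\dots,\mathbf{1}_{C_K}$ are linearly dependent. Apply Cramer's rule to a minimal dependent subfamily. It gives a non-trivial relation $\sum_j\lambda_j\mathbf{1}_{C_j}=0$ in which each non-zero $\lambda_j$ is, up to sign, the determinant of a 0--1 matrix of order less than $K$. So the $\lambda_j$ are integers and $|\lambda_j|\le K!$. All attributes in the sets $C_j$ have finite costs, and therefore $\sum_j\lambda_j\|C_j\|=0$. By (\ref{pinned}),
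\begin{equation}\label{near zero}
\Big|\sum_{j=1}^K\lambda_jx_j\Big|\le K\cdot K!=J.
\end{equation}

Now let $\lambda_{K+1}=\lambda_1+\dots+\lambda_K$. Then $\sum_{j=1}^K\lambda_jx_j=\sum_{j=1}^{K+1}\lambda_jL^j$, and all coefficients are integers of absolute value at most $J=(L-1)/2$. If $t$ is the largest index with $\lambda_t\ne 0$, then
$$
\Big|\sum_{j=1}^{K+1}\lambda_jL^j\Big|\ge L^t-J\sum_{j=1}^{t-1}L^j=\frac{L^t+L}{2}\ge L>J.
$$
This contradicts (\ref{near zero}).
\end{proof}

We can now state and prove the main theorem. Set $\A$ and cardinal $m$ in it may be finite or infinite.

\begin{theorem}\label{main}
Let $V\subseteq\A$ and $|V|=n$, where $n$ is a positive integer. The following statements are equivalent:
\begin{enumerate}
\item the system is complete for $\Phi(V)$ with respect to the models that have attribute set $\A$ and at most $m$ rows,
\item $|\A|\ge 3^n-2^n$ and $m\ge 2^n$.
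\end{enumerate}
If they hold, then there is one table with attribute set $\A$ and $2^n$ rows in which each unprovable formula of $\Phi(V)$ is false under some assignment of finite costs.
\end{theorem}
\begin{proof}
If the second statement fails, then, by Lemma~\ref{rows lemma} or Lemma~\ref{columns lemma}, one of the unprovable formulas $\neg\rho$ and $\neg\sigma$ is true in all models of the class.

If the second statement holds, identify $E$ with a subset of $\A$ by an injection that fixes $V$. Extend $U_n$ by making the remaining attributes constant, at cost zero. This does not affect the truth of formulas in $\Phi(V)$. If $\nvdash\phi$, then $d\nVdash\phi$ for some tariff $d$ by Theorem~\ref{tariff completeness}. Therefore, $I_d\nvDash\phi$ by Lemma~\ref{universal lemma}.
\end{proof}

\begin{corollary}\label{whole language}
Let $\A\ne\varnothing$. The system is complete for $\Phi(\A)$ with respect to the models with attribute set $\A$ if and only if $\A$ is infinite or $|\A|=1$.
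\end{corollary}
\begin{proof}
Each formula mentions finitely many attributes, which settles the infinite case. In the finite case, take $V=\A$ and note that $n\ge 3^n-2^n$ only for $n=1$.
\end{proof}

\section{Completeness theorem for bounded budgets}\label{bounded section}

The budgets in Lemma~\ref{columns lemma} are doubly exponential in $n$. In this section we show that far fewer attributes are needed when budgets are small.

\begin{definition}
Let $N(n,R)$ be the least $N$ such that the system is complete for $\Phi_R(V)$ with respect to the models that have at most $N$ attributes, including those in $V$.
\end{definition}

The idea is to represent an edge by a set of cheap attributes. Different edges may share attributes, as long as sharing saves less than one unit of cost. In the next definition and the three lemmas after it, $d$ is a tariff with values in $\{0,\dots,R+1\}$, and $E_R=\{e\in E\mid d(e)\le R\}$.

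\begin{definition}\label{code}
A code for $d$ consists of a finite set $W$ of attributes disjoint from $V$, finite costs of these attributes, and a set $C_e\subseteq W$ for each $e\in E_R$, such that
\begin{enumerate}
\item $\|C_e\|\le d(e)$ for each $e\in E_R$,
\item if $F\subseteq E_R$ consists of at most $n$ edges with pairwise different heads, then $\|\bigcup_{e\in F}C_e\|>\min\{d(F),R+1\}-1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{code lemma}
For each code for $d$, there is a model with attribute set $V\cup W$, finitely many rows, and finite costs that satisfies the same formulas of $\Phi_R(V)$ as $d$.
\end{lemma}
\begin{proof}
Let $\Ss$ consist of the sets $Z\subseteq V\cup W$ such that no edge $e\in E_R$ with $C_e\subseteq Z$ crosses $Z\cap V$. Note that $V\cup W\in\Ss$. Take $Tab(\Ss)$, keep the costs on $W$, and give each attribute in $V$ cost $R+1$. Consider an atom $A\rhd_p B$ with $p\in\{0,\dots,R\}$.

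Suppose that $d(A,B)\le p$. If $B\subseteq A$, then the empty set is a witness. Otherwise, $e=(A,B\setminus A)$ belongs to $E_R$ and $\|C_e\|\le p$, by (\ref{mono}). Each $Z\in\Ss$ that includes $A\cup C_e$ includes $B$. By Lemma~\ref{table lemma}, set $C_e$ is a witness.

Conversely, let $C$ be a witness. Then $C\subseteq W$ because $p\le R$. Apply Lemma~\ref{chain lemma} to $A$ and $F=\{e\in E_R\mid C_e\subseteq C\}$. The resulting set $S$ satisfies $S\cup C\in\Ss$. Hence, $B\subseteq S$ by Lemma~\ref{table lemma}, and so $d(A,B)\le d(F')$. By Definition~\ref{code},
$$
p\ge\|C\|>\min\{d(F'),R+1\}-1.
$$
Since $p$ and $d(F')$ are integers and $p\le R$, it follows that $d(F')\le p$.
\end{proof}

\begin{lemma}\label{binary code}
There is a code for $d$ with $|W|\le 2^n\lceil\log_2(R+1)\rceil$.
\end{lemma}
\begin{proof}
For each non-empty $B\subseteq V$ and each $0\le j<\lceil\log_2(R+1)\rceil$, introduce an attribute $w_{B,j}$ of cost $2^j$. Let $C_e$ consist of those $w_{out(e),j}$ for which $2^j$ occurs in the binary expansion of $d(e)$. Then $\|C_e\|=d(e)$, and edges with different heads receive disjoint sets.
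\end{proof}

\begin{lemma}\label{random code}
There is a code for $d$ with $|W|=40\,nR^2\min\{n,R+1\}$.
\end{lemma}
\begin{proof}
Let $t=\min\{n,R+1\}$ and $k=nt$. Let $W$ consist of $40kR^2$ attributes of cost $1/k$ each. For each $e\in E_R$, make $k\,d(e)$ draws from $W$, and let $C_e$ be the set of attributes drawn. All draws are uniform and independent. Item 1 of Definition~\ref{code} always holds.

Call $F\subseteq E_R$ {\em small} if $1\le|F|\le t$ and $d(F)\le 2R$. There are at most $K^t\le 3^k$ small sets. Fix one of them and order the $k\,d(F)\le 2kR$ draws made for its edges. Whatever the earlier draws are, the next one repeats one of them with probability at most $2kR/|W|=1/(20R)$. So the probability of at least $k$ repetitions is at most
$$
\binom{2kR}{k}(20R)^{-k}\le(6R)^k(20R)^{-k}=0.3^k.
$$
Since $3^k\cdot 0.3^k<1$, there is an outcome in which each small set has fewer than $k$ repetitions. For this outcome,
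\begin{equation}\label{expansion}
\Big\|\bigcup_{e\in F}C_e\Big\|>d(F)-1\quad\mbox{for each small } F.
\end{equation}

Now let $F$ be as in item 2 of Definition~\ref{code}. Choose an inclusion-minimal $F_0\subseteq F$ with $d(F_0)\ge\min\{d(F),R+1\}$. If $F_0$ is empty, then $d(F)=0$ and item 2 is trivial. Otherwise, $1\le d(e)\le R$ for each $e\in F_0$, and removing any edge from $F_0$ leaves a total of at most $R$. Thus, $|F_0|\le R+1$ and $d(F_0)\le 2R$. Also, $|F_0|\le n$. So $F_0$ is small, and (\ref{expansion}) for $F_0$ gives item 2 for $F$.
\end{proof}

The quadratic dependence on $R$ cannot be improved.

\begin{lemma}\label{rank lemma}
If $n\ge 2$, then $N(n,R)\ge\frac{1}{32}\min\{R^2,\binom{n}{\lfloor n/2\rfloor}\}$.
\end{lemma}
\begin{proof}
The claim is trivial for $R\le 2$. Otherwise, let $r=\lceil R/2\rceil\ge 2$. Let $B_1,\dots,B_M$ be all subsets of $V$ of size $\lfloor n/2\rfloor$, and note that $M\ge 2$. The formula
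$$
\tau=\bigwedge_i\varnothing\rhd_r B_i\ \wedge\ \bigwedge_{i<j}\neg(\varnothing\rhd_{2r-1}B_i,B_j)
$$
belongs to $\Phi_R(V)$. It holds under the tariff of Lemma~\ref{flat lemma} with $x(A,B)=r$ for $|B|\le\lfloor n/2\rfloor$ and $x(A,B)=2r$ otherwise. Hence, $\nvdash\neg\tau$.

Consider a model of $\tau$ with $N$ attributes, and let $C_i$ be a witness for $\varnothing\rhd_r B_i$. For $i\ne j$, set $C_i\cup C_j$ determines $B_i\cup B_j$, so $\|C_i\cup C_j\|>2r-1$. It follows that $r-1<\|C_i\|\le r$ and $\|C_i\cap C_j\|<1$.

Let $G$ be the symmetric $M\times M$ matrix with entries $G_{ij}=\|C_i\cap C_j\|$. It is a sum of matrices of rank at most one, one for each attribute in $\bigcup_iC_i$. So its rank is at most $N$. The Cauchy--Schwarz inequality for its non-zero eigenvalues gives $(\mathrm{tr}\,G)^2\le N\sum_{i,j}G_{ij}^2$. Therefore,
$$
N\ge\frac{M^2(r-1)^2}{Mr^2+M^2}\ge\frac14\cdot\frac{Mr^2}{r^2+M}\ge\frac{\min\{r^2,M\}}{8}\ge\frac{\min\{R^2,M\}}{32}.
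$$
\end{proof}

\begin{theorem}\label{bounded}
For all integers $n\ge 2$ and $R\ge 1$,
\begin{align*}
N(n,R)&\ge\frac{1}{32}\min\Big\{R^2,\binom{n}{\lfloor n/2\rfloor}\Big\},\\
N(n,R)&\le n+\min\big\{40\,nR^2\min\{n,R+1\},\ 2^n\lceil\log_2(R+1)\rceil\big\}.
\end{align*}
If $R\ge 2L^{K+1}$, then $N(n,R)=3^n-2^n$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{rank lemma}. The upper bound follows from Theorem~\ref{tariff completeness} and Lemmas~\ref{code lemma}, \ref{binary code}, and~\ref{random code}. The last claim follows from Lemma~\ref{columns lemma} and Theorem~\ref{main}.
\end{proof}

Since $\binom{n}{\lfloor n/2\rfloor}\ge 2^n/(n+1)$, both bounds are within a factor polynomial in $n$ and $\log R$ of $\min\{R^2,2^n\}$. For each fixed $R$, the value $N(n,R)$ is linear in $n$.

\section{Completeness theorem for a fixed set of attributes}\label{fixed section}

Let $\A$ be a finite set. By Corollary~\ref{whole language}, the three axioms miss some laws of the models with attribute set $\A$ whenever $|\A|\ge 2$. In this section we axiomatize these laws.

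\begin{definition}\label{cover}
Let $C_i,Y_j\subseteq\A$ and $p_i,q_j\ge 0$. A finite list $(C_i,p_i)_{i\le k}$ covers a finite list $(Y_j,q_j)_{j\le l}$ if there are real numbers $\alpha_i,\beta_j\ge 0$, with some $\beta_j>0$, such that
$$
\sum_j\beta_j\mathbf{1}_{Y_j}\le\sum_i\alpha_i\mathbf{1}_{C_i}\ \mbox{ coordinatewise}\qquad\mbox{and}\qquad\sum_i\alpha_ip_i\le\sum_j\beta_jq_j.
$$
\end{definition}

We write $\vdash_\A$ for provability in the language $\Phi(\A)$ with one more axiom schema:
\begin{enumerate}
\item[4.] {\em Cancellation}:
$$
\bigwedge_{i\le k}A_i\rhd_{p_i}B_i\ \wedge\ \bigwedge_{j\le l}\neg(\varnothing\rhd_{q_j}Y_j)\ \to\ \bigvee_{(C_1,\dots,C_k)}\ \bigwedge_{i\le k}A_i,C_i\rhd_0B_i.
$$
\end{enumerate}
The disjunction ranges over all tuples of subsets of $\A$ for which $(C_i,p_i)_{i\le k}$ does not cover $(Y_j,q_j)_{j\le l}$. Empty conjunctions are true and empty disjunctions are false. For example, the instance with $\A=\{a,b\}$ and assumptions $a\rhd_1 b$ and $\neg(\varnothing\rhd_1 b)$ is propositionally equivalent to (\ref{small example}).

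\begin{lemma}\label{cancellation sound}
Cancellation is true in each model with attribute set $\A$.
\end{lemma}
\begin{proof}
Suppose that its assumptions are true, and let $C_i$ be a witness for $A_i\rhd_{p_i}B_i$. Then each formula $A_i,C_i\rhd_0B_i$ is true. Also, $\|Y_j\|>q_j$, since otherwise $Y_j$ would be a witness for $\varnothing\rhd_{q_j}Y_j$. It remains to show that $(C_i,p_i)_{i\le k}$ does not cover $(Y_j,q_j)_{j\le l}$. If it did, then, omitting terms with zero coefficients,
$$
\sum_j\beta_jq_j<\sum_j\beta_j\|Y_j\|\le\sum_i\alpha_i\|C_i\|\le\sum_i\alpha_ip_i,
$$
contrary to Definition~\ref{cover}.
\end{proof}

\begin{lemma}\label{motzkin lemma}
If $(C_i,p_i)_{i\le k}$ does not cover $(Y_j,q_j)_{j\le l}$, then there are finite non-negative costs on $\A$ such that $\|C_i\|\le p_i$ and $\|Y_j\|>q_j$ for all $i,j$.
\end{lemma}
\begin{proof}
We use Motzkin's transposition theorem, see \cite[Chapter 7]{s86}: if a finite linear system $Qw\le u$, $Q'w<u'$ has no real solution, then there are vectors $y,z\ge 0$ such that $yQ+zQ'=0$ and either $yu+zu'<0$, or $yu+zu'\le 0$ and $z\ne 0$.

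Suppose that the system $\|C_i\|\le p_i$, $-\|a\|\le 0$, $-\|Y_j\|<-q_j$ has no solution. Denote the multipliers of these inequalities by $\alpha_i$, $\gamma_a$, and $\beta_j$. Then $\sum_i\alpha_i\mathbf{1}_{C_i}-\sum_j\beta_j\mathbf{1}_{Y_j}=\gamma\ge 0$ and $\sum_i\alpha_ip_i\le\sum_j\beta_jq_j$. Moreover, either the last inequality is strict or $\beta\ne 0$. Strictness also forces $\beta\ne 0$, because $p_i\ge 0$. Thus, the first list covers the second.
\end{proof}

\begin{theorem}\label{fixed}
Let $\A$ be finite and $\phi\in\Phi(\A)$. Then $\vdash_\A\phi$ if and only if $\phi$ is true in each model with attribute set $\A$. It suffices to consider models with finite costs and at most $2^{|\A|}$ rows.
\end{theorem}
\begin{proof}
Soundness follows from Lemma~\ref{cancellation sound} and the soundness of the other axioms. Suppose that $\nvdash_\A\phi$. Let $X$ be a maximal consistent set of the extended system that contains $\neg\phi$.

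Let $\Ss$ consist of the sets $Z\subseteq\A$ such that $Z\rhd_0Z'\in X$ implies $Z'\subseteq Z$. We first show that, in $Tab(\Ss)$,
\begin{equation}\label{zero level}
Y\mbox{ determines }Y'\quad\mbox{if and only if}\quad Y\rhd_0Y'\in X.
\end{equation}
If $Y\rhd_0Y'\in X$ and $Y\subseteq Z\in\Ss$, then $Z\rhd_0Y'\in X$ by Reflexivity and Transitivity. So $Y'\subseteq Z$, and Lemma~\ref{table lemma} applies. Conversely, let $Y$ determine $Y'$. Choose an inclusion-maximal $Z\supseteq Y$ with $Y\rhd_0Z\in X$. If $Z\rhd_0Z'\in X$, then $Y\rhd_0Z,Z'\in X$ by Augmentation and Transitivity, so $Z'\subseteq Z$. Hence, $Z\in\Ss$. By Lemma~\ref{table lemma}, $Y'\subseteq Z$, and so $Y\rhd_0Y'\in X$.

Let $A_i\rhd_{p_i}B_i$, for $i\le k$, be the atoms of $\phi$ that belong to $X$. Let $(Y_j,q_j)_{j\le l}$ list all pairs $(Y,q)$ for which some atom $A\rhd_qB$ of $\phi$ is not in $X$, while $A,Y\rhd_0B\in X$. For each such pair, $\varnothing\rhd_qY\notin X$. Indeed, otherwise Augmentation gives $A\rhd_qA,Y\in X$, and Transitivity gives $A\rhd_qB\in X$.

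By Cancellation, there are sets $C_i$ such that $A_i,C_i\rhd_0B_i\in X$ for all $i$ and $(C_i,p_i)_{i\le k}$ does not cover $(Y_j,q_j)_{j\le l}$. Equip $Tab(\Ss)$ with the costs from Lemma~\ref{motzkin lemma}. By (\ref{zero level}), each $C_i$ is a witness for $A_i\rhd_{p_i}B_i$. Let $A\rhd_qB$ be an atom of $\phi$ outside $X$. If $A\cup Y$ determines $B$, then $(Y,q)$ is on the second list by (\ref{zero level}), so $\|Y\|>q$. Hence, this atom has no witness. The model thus agrees with $X$ on all atoms of $\phi$, and $\phi$ is false in it.
\end{proof}

\section{Complexity}\label{complexity section}

We return to the system with three axioms. Although its counterexamples may need exponentially many rows, they have short descriptions. These are essentially the finite hypergraphs of \cite{nt15}.

Let $\Gamma$ be a finite set of atoms over a finite set $V$, and let $r$ exceed all their budgets. For $G\subseteq\Gamma$, let $w(G)$ be the sum of the budgets of the atoms in $G$. Let $cl_G(A)$ be the least set $S\supseteq A$ such that $A'\subseteq S$ implies $B'\subseteq S$ for each atom $A'\rhd_pB'$ in $G$. Define
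$$
d_{\Gamma,r}(A,B)=\min\big(\{w(G)\mid G\subseteq\Gamma,\ B\subseteq cl_G(A)\}\cup\{r\}\big).
$$

\begin{lemma}\label{greatest}
Function $d_{\Gamma,r}$ is a tariff that satisfies $\Gamma$. If a tariff $d$ satisfies $\Gamma$, $G\subseteq\Gamma$, and $B\subseteq cl_G(A)$, then $d(A,B)\le w(G)$.
\end{lemma}
\begin{proof}
For (T1), take $G=\varnothing$. For (T2), use the same $G$ on both sides. For (T3), take the union of the two sets of atoms. Singleton sets $G$ show that $\Gamma$ is satisfied.

For the second claim, let $F$ consist of the edges $(A',B'\setminus A')$, where $A'\rhd_pB'\in G$ and $B'\nsubseteq A'$. By (\ref{mono}), $d(F)\le w(G)$. The set $S$ from Lemma~\ref{chain lemma} includes $cl_G(A)$. Therefore, $d(A,B)\le d(F)\le w(G)$.
\end{proof}

\begin{theorem}\label{complexity}
Deciding whether $\vdash\phi$, for formulas $\phi$ with rational budgets written in binary, is $\Pi^p_2$-complete.
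\end{theorem}
\begin{proof}
By Theorem~\ref{tariff completeness}, it suffices to show that satisfiability by a tariff is $\Sigma^p_2$-complete.

For membership, guess truth values of the atoms that make the formula true, and let $\Gamma$ be the set of true atoms. Apply Lemma~\ref{greatest} with $r$ above all budgets in the formula. It shows that some tariff realizes the guess if and only if there are no false atom $A\rhd_qB$ and set $G\subseteq\Gamma$ with $w(G)\le q$ and $B\subseteq cl_G(A)$. This condition is in coNP.

For hardness, we use the following $\Sigma^p_2$-complete problem~\cite{w76}: given a formula $\chi(x_1,\dots,x_s,y_1,\dots,y_k)$ in conjunctive normal form, is there an assignment to the $x_i$ that has no extension satisfying $\chi$? Take as attributes all literals, all clauses of $\chi$, and new symbols $t_1,\dots,t_k$. Let $Z$ consist of the clauses and the symbols $t_j$. Let $\theta$ be the conjunction of the following formulas:
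\begin{enumerate}
\item $\varnothing\rhd_0x_i\vee\varnothing\rhd_0\bar{x}_i$, for each $i$,
\item $\varnothing\rhd_1u$ and $u\rhd_0t_j$, for each $j$ and each $u\in\{y_j,\bar{y}_j\}$,
\item $u\rhd_0c$, for each clause $c$ and each literal $u$ in $c$,
\item $\neg(\varnothing\rhd_kZ)$.
\end{enumerate}

Suppose that $d\Vdash\theta$. For each $i$, choose $u\in\{x_i,\bar{x}_i\}$ with $d(\varnothing,\{u\})=0$, and make it true. Assume that this assignment has an extension satisfying $\chi$. Let $G$ consist of the atoms $\varnothing\rhd_0u$ and $\varnothing\rhd_1u$ of items 1 and 2 for the true literals, together with all atoms $u\rhd_0t_j$ and $u\rhd_0c$ of items 2 and 3. Then $w(G)=k$ and $Z\subseteq cl_G(\varnothing)$. By Lemma~\ref{greatest}, $d(\varnothing,Z)\le k$, which contradicts item 4.

Conversely, fix an assignment to the $x_i$ with no satisfying extension. Let $\Gamma$ consist of the atoms $\varnothing\rhd_0u$ for its true literals and all atoms of items 2 and 3. Tariff $d_{\Gamma,k+2}$ satisfies items 1--3. If it violates item 4, then $Z\subseteq cl_G(\varnothing)$ for some $G\subseteq\Gamma$ with $w(G)\le k$. To reach $t_j$, set $G$ must contain one of $\varnothing\rhd_1y_j$ and $\varnothing\rhd_1\bar{y}_j$. Since $w(G)\le k$, it contains exactly one of them for each $j$. These choices extend the assignment. Each clause belongs to $cl_G(\varnothing)$, so it contains a true literal. This contradicts the choice of the assignment.
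\end{proof}

\section{Conclusion}\label{conclusion section}

We have shown that the axioms of Naumov and Tao are complete for formulas over $n$ attributes exactly when models may have $3^n-2^n$ attributes and $2^n$ rows, and that one table of this size is enough. We also axiomatized the models with any fixed finite set of attributes and determined the complexity of the original system for rational budgets. For integer budgets up to $R$, the number of attributes needed is determined here only up to factors polynomial in $n$ and $\log R$. Closing this gap remains open.

\end{document}
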